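\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newtheorem{fact}{Fact}

\begin{document}
\title{The Input/Output Cost of Cancellation in Sparse Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the number of I/Os needed to multiply two $U\times U$ matrices over a semiring, when they have $N$ nonzero entries and their product has $Z$. For memory size $M$ and block size $B$, Pagh and St\"ockel (ESA '14) gave a Monte Carlo algorithm that exceeds their lower bound $\Omega\big(\frac NB\min(\sqrt{Z/M},N/M)\big)$ by a polylogarithmic factor.

This paper determines the best possible such factor. Apart from one sorting step, $O\big(\frac NB\min(\sqrt{Z\log U/M},N/M)\big)$ I/Os suffice over every semiring, and $\sqrt{\log U}$ cannot be replaced by any function of slower growth. The factor is caused by terms that cancel. Over semirings such as the Boolean and tropical ones we remove it with a deterministic algorithm, and over sufficiently large fields with a randomized one. Over general semirings randomness is necessary: an algorithm that never errs needs $\Omega(N^2/(MB))$ I/Os even when the product is zero.

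The upper bounds use no output size estimation. The lower bound combines an encoding argument with matrix scaling, which limits what an algorithm can gain by adding input entries before it multiplies them.
\end{abstract}

\section{Introduction}

This paper is about multiplying sparse matrices that are too large for internal memory. Working over a semiring lets one algorithm serve for numerical products, for join-project queries in databases, and for the $(\min,+)$ products that arise in shortest path problems. In all of these settings one wants a cost governed by the number of nonzeros in the input and the output.

For dense matrices, Hong and Kung~\cite{HK} found the I/O complexity up to a constant factor. Pagh and St\"ockel~\cite{PS} extended their result to sparse matrices, but their upper and lower bounds differ in two ways. They are a polylogarithmic factor apart. Also, the algorithm uses randomness and equality tests in order to skip output entries whose terms cancel, while the lower bound is proved without equality tests.

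Our main contribution is to find the exact factor in the upper bound. It is constant when nonzero terms cannot combine to zero, and it is $\Theta(\sqrt{\log U})$ for general semirings, where $U$ is the dimension. In each case the algorithm and the lower bound are in the same model.

\subsection{Preliminaries}

Let $R$ be a semiring with $0$ and $1$, whose multiplication need not commute, and let $A,C\in R^{U\times U}$ with $U\ge2$. Write $\nnz(\cdot)$ for the number of nonzero entries, and put
\[
N_A=\nnz(A),\qquad N_C=\nnz(C),\qquad N=N_A+N_C,\qquad Z=\nnz(AC).
\]
We call $k$ the \emph{inner index} of the entries $A_{ik}$ and $C_{kj}$. A position $(i,j)$ is \emph{structural} if $A_{ik}\ne0$ and $C_{kj}\ne0$ for some $k$. The number of structural positions is denoted $Z^*$. Always $Z\le Z^*$. Equality holds if sums and products of nonzero elements are nonzero, as in the Boolean semiring, the $(\min,+)$ semiring and the nonnegative reals. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

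\medskip
\noindent{\bf External memory model.}
In the model of Aggarwal and Vitter~\cite{AV}, one I/O moves a block of $B$ words between the disk and a memory of $M$ words. Computation in memory is free. A word stores a semiring element and $O(\log U)$ further bits. We assume $M\ge c_0B$ for a sufficiently large constant $c_0$. Sorting $N$ words costs $O(\sort(N))$ I/Os, where $\sort(N)=\lceil N/B\rceil\max(1,\log_{M/B}(N/B))$.

As in~\cite{PS}, an algorithm in the \emph{semiring I/O model} treats the elements of $R$ as black boxes that can be copied, added and multiplied. We always say when equality tests are also allowed.

\medskip
\noindent{\bf The problem we solve.}
The input consists of two lists, holding the nonzero entries of $A$ and $C$ with their coordinates. Following~\cite{PS}, the algorithm has to \emph{emit} each nonzero entry of $AC$ once, in any order, from internal memory. Storing the result would add $O(Z/B)$ I/Os. Neither $Z$ nor $Z^*$ is given to our algorithms.

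\subsection{Related work}

The closest work is that of Pagh and St\"ockel~\cite{PS}, who improved on Amossen and Pagh~\cite{AP}. With equality tests, their algorithm uses
\begin{equation}\label{eq:ps}
\frac NB\min\left(\sqrt{\frac ZM},\ \frac NM\right)
\end{equation}
I/Os up to polylogarithmic factors, and succeeds with probability $1-1/U$. It divides the rows into about $\sqrt{Z\log U/M}$ classes. For each class it estimates output sizes using on the order of $\log^5U$ matrix-vector products. Their analysis therefore hides a factor of at least $\log^{5.5}U$ in the output-sensitive term. Their Theorem~2 states that for all $N$ and $Z<N^2$, in the semiring model without equality tests, some input requires a constant times~\eqref{eq:ps} I/Os. That input is a dense rectangular product with $Z=Z^*$.

Gleinig, Besta and Hoefler~\cite{GBH} later attained the output-insensitive bound cache-obliviously. Hu and Yi~\cite{HY} gave optimal semiring algorithms in the massively parallel model, where the two input sizes also enter through their product. Dinh et al.~\cite{DGK} prove instance-specific lower bounds for algorithms that evaluate every product $A_{ik}C_{kj}$ of nonzero entries.

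Over rings one can use fast matrix multiplication, as done by Jacob and St\"ockel~\cite{JS} and Abboud et al.~\cite{ABFK}. Bennett et al.~\cite{BGGW} and Graia~\cite{Gr} do so deterministically, given a promised bound on $Z$. These methods rely on subtraction and lie outside the semiring model.

We build on several earlier ideas. Recursing on blocks of the output, guided by a test, appears in Williams and Yu~\cite{WY}. Our sketch is that of Pagh~\cite{Pa}, in the form used in~\cite{PS}, with random masks as in Freivalds' test~\cite{Fr}. Sparse interpolation was applied to matrix products by Roche~\cite{Ro}. Our lower bound uses phases in the manner of~\cite{HK}, and takes from~\cite{PS} the distinction between results completed within a phase and results stored across phases. Bounding a rank by scaling and diagonal dominance is the method of Barak et al.~\cite{BDWY} and Dvir, Saraf and Wigderson~\cite{DSW}. Lemma~\ref{lem:scale} is a variant, for many subspaces at once, of reweighting theorems of Forster~\cite{Fo} and Cohen et al.~\cite{CLM}.

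\subsection{New results}

Our upper bounds are expressed in terms of
\[
Q(z)=\sort(N)+\min\left(\frac{\sqrt{N_AN_C\,z}}{B\sqrt M},\ \frac{N_AN_C}{MB}\right).
\]
All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ in the theorems are absolute.

\begin{theorem}\label{thm:upper}
Let $A,C\in R^{U\times U}$.
\begin{enumerate}[label=(\alph*)]
\item Let $R$ be any semiring, let equality tests be allowed, and let $M\ge c_0\log U$. There is an algorithm that, with probability at least $1-1/U$, emits exactly the nonzero entries of $AC$ using $O(Q(Z\log U))$ I/Os.
\item Let $R$ be any semiring. A deterministic algorithm without equality tests emits the entries of $AC$ at all structural positions using $O(Q(Z^*))$ I/Os.
\item Let $R$ be a field, with all field operations and equality tests allowed, and let an element of multiplicative order at least $U^6$ be given. There is an algorithm that, with probability at least $1-1/U$, emits exactly the nonzero entries of $AC$ using $O(Q(Z))$ I/Os.
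\end{enumerate}
\end{theorem}

Part (a) is the setting of~\cite{PS}, whose sketch also needs $M=\Omega(\log U)$. Part (b) meets the lower bound of~\cite{PS} within a constant factor, apart from the sorting term. All three parts replace $N$ by $\sqrt{N_AN_C}$ in the main term, which is a polynomial gain for unbalanced inputs.

If words are ordinary bit strings, part (c) covers every finite field whose elements fit in a word, by passing to the smallest extension with more than $U^6$ elements. It also covers integers of $O(1)$ words, by computing modulo a prime that exceeds both $U^6$ and twice the largest possible magnitude of an output. We do not claim that (c) is optimal among algorithms that use fast matrix multiplication.

Our second theorem shows that part (a) needs both its logarithm and its randomness.

\begin{theorem}\label{thm:lower}
There is a constant $\kappa$ such that the following holds whenever $M\ge\kappa$ and $\kappa M\le N\le2^{M^{1/8}}$. Consider randomized algorithms in the semiring I/O model with equality tests, on inputs over commutative semirings with dimension at most $N$ and at most $N$ nonzero entries.
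\begin{enumerate}[label=(\alph*)]
\item Let $Z\ge\kappa^2M/\log M$. If on every input with $\nnz(AC)\le Z$ an algorithm has probability at least $2/3$ of finishing correctly within $T$ I/Os, then
\[
T=\Omega\left(\min\left(\frac{Z\log M}{B},\ \frac{N^2}{MB}\right)\right).
\]
\item An algorithm that never errs uses $\Omega(N^2/(MB))$ I/Os on some input with $AC=0$.
\end{enumerate}
\end{theorem}

To compare the theorems, fix any $a>1$ and take $U=N=\lceil M^a\rceil$ and $Z=\lceil N^2/(M\log M)\rceil$. Then the two parts (a) show that the complexity is
\[
\Theta\left(\frac{N\sqrt Z}{B\sqrt M}\cdot\sqrt{\log U}\right).
\]
So the bound~\eqref{eq:ps} cannot be attained over general semirings, nor can any $o(\sqrt{\log U})$ multiple of it. Our bounds also match for all larger $Z$. For much smaller $Z$ we do not know whether the factor $\sqrt{\log U}$ is needed. Theorem~\ref{thm:lower}(b) is similar in spirit to Chen's result~\cite{Ch} that deterministic verification of real matrix products has the same arithmetic exponent as multiplication.

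\medskip
\noindent{\bf Paper structure.}
Section~\ref{sec:small} gives procedures that either compute a product in one scan or report that its output is large. Section~\ref{sec:upper} turns any such procedure into a full algorithm and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Matrix products with small output}\label{sec:small}

Call an entry of the product \emph{required} if Theorem~\ref{thm:upper} asks for it. This means nonzero in cases (a) and (c), and structural in case (b). A procedure has \emph{capacity} $m$ if, given both input lists sorted by inner index, it scans them once and then does one of two things:
\begin{itemize}
\item it emits exactly the required entries, or
\item it emits nothing and reports \emph{overflow}, which is permitted only if there are more than $m$ required entries.
\end{itemize}
Any other outcome is an error.

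In case (a) the input is assumed to be \emph{tagged}. Let $L=\Theta(\log U)$, with a large enough constant. For $t\in[L]$, each row $i$ of $A$ has a random bit $\xi_t(i)$ and each column $j$ of $C$ has a random bit $\eta_t(j)$. These bits are uniform and independent. Every entry is stored with the $L$ bits of its row or column, which takes $O(1)$ words.

\begin{lemma}\label{lem:small}
In case (a) of Theorem~\ref{thm:upper} there is a procedure of capacity $m=\Omega(M/\log U)$, with $m\geq 1$. In cases (b) and (c) there is one of capacity $m=\Omega(M)$. The procedure for (b) is deterministic and never errs. The others err with probability at most $U^{-4}$ on each fixed pair of matrices.
\end{lemma}

\paragraph{High-level algorithm description.}
Each procedure accumulates a summary of the sum of outer products $\sum_kA_{*k}C_{k*}$. The difficulty is to notice when the summary is too small. In a general semiring we cannot subtract a proposed answer and test the difference. We compute a superset of the support instead, and check its size. For fields we use the following standard result.

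\begin{fact}[\cite{BT}]\label{fact:bt}
Let $\alpha$ be a field element of multiplicative order at least $d$. A polynomial of degree less than $d$ with at most $m$ terms can be recovered from its values at $\alpha^0,\dots,\alpha^{2m-1}$.
\end{fact}

The recovery fits in $O(m)$ words. The Berlekamp--Massey algorithm yields a polynomial whose roots are $\alpha^e$ for the exponents $e$ that occur. These are found by trying every $e<d$, and the coefficients then solve a Vandermonde system.

\begin{proof}[Lemma~\ref{lem:small}]
We may assume $m\le U^2$, since capacity $U^2$ implies every larger capacity.

\emph{Case (b).} Keep a table of partial sums for at most $m$ positions. For each $k$ that occurs in both lists, load column $k$ of $A$ and row $k$ of $C$, and add all their products to the table. Report overflow if the column, the row or the table would exceed $m$ entries. In each of these cases there are more than $m$ structural positions. The space used is $O(m)$.

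\emph{Case (c).} The entries of $AC$ are the coefficients of
\[
g(x)=\sum_k\Big(\sum_iA_{ik}x^{(i-1)U}\Big)\Big(\sum_jC_{kj}x^{j-1}\Big),
\]
which has degree less than $U^2$. Let $\alpha$ be the given element, and let $\zeta=\alpha^t$ for a uniform $t\in[U^6]$. One scan and $O(m)$ words suffice to evaluate $g$ at $\alpha^0,\dots,\alpha^{2m-1}$ and at $\zeta$. Run the recovery of Fact~\ref{fact:bt}. If it returns a polynomial $\tilde g$ of degree less than $U^2$ with at most $m$ terms and $\tilde g(\zeta)=g(\zeta)$, emit its terms. Otherwise report overflow. If $g$ has at most $m$ terms, it is emitted. A polynomial $\tilde g\ne g$ is accepted with probability at most $U^2/U^6$.

\emph{Case (a).} Let $r$ be the power of two with $16m\le r<32m$. For $t\in[L]$ draw $h_t,h'_t:[U]\to\ZZ/r\ZZ$ independently from a pairwise independent family. With exponents taken modulo $r$, compute
\begin{align*}
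p_t(x)&=\sum_k\Big(\sum_iA_{ik}x^{h_t(i)}\Big)\Big(\sum_jC_{kj}x^{h'_t(j)}\Big),\\
q_t(x)&=\sum_k\Big(\sum_i\xi_t(i)A_{ik}x^{h_t(i)}\Big)\Big(\sum_j\eta_t(j)C_{kj}x^{h'_t(j)}\Big).
\end{align*}
This takes one scan and $O(m\log U)$ words. Call $h_t(i)+h'_t(j)$ the \emph{bucket} of $(i,j)$ in trial $t$. A coefficient of $p_t$ is the sum of the entries $(AC)_{ij}$ in the corresponding bucket. A coefficient of $q_t$ is the same sum restricted to positions with $\xi_t(i)=\eta_t(j)=1$.

A position is a \emph{candidate} if its bucket has a nonzero coefficient in $q_t$ for more than $L/8$ values of $t$. If there are more than $m$ candidates, report overflow. Otherwise emit each candidate, with the majority value among the coefficients of its buckets in $p_1,\dots,p_L$.

Suppose $(AC)_{ij}\ne0$. Fix all randomness of trial $t$ except $\xi=\xi_t(i)$ and $\eta=\eta_t(j)$. The coefficient of the bucket of $(i,j)$ in $q_t$ has the form
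\[
w+\xi u+\eta v+\xi\eta\,(AC)_{ij}.
\]
If it were zero for all four choices of $(\xi,\eta)$, we would get $w=0$, then $u=v=0$, and then $(AC)_{ij}=0$. So it is nonzero with probability at least $1/4$. By Hoeffding's inequality, $(i,j)$ fails to be a candidate with probability at most $e^{-L/32}$. This holds regardless of $\nnz(AC)$. If all nonzero positions are candidates and $\nnz(AC)>m$, overflow is correctly reported.

Now suppose $\nnz(AC)\le m$. In one trial, a given position shares its bucket with a different nonzero position with probability at most $m/r\le1/16$. The probability that this happens in more than $L/8$ trials is at most $e^{-L/128}$. Outside that event a zero position is not a candidate, and the majority value of a nonzero position is correct. The total error probability is at most $2U^2e^{-L/128}\le U^{-4}$.
\qed
\end{proof}

\section{Cache-aware upper bound}\label{sec:upper}

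Fix a procedure of capacity $m\ge1$. Let $\gamma>0$ be a constant such that $\gamma M$ input entries fit in half of the memory. By the choice of $c_0$ we have $\gamma M\ge B$.

\subsection{Algorithm overview}

The algorithm of~\cite{PS} first finds a partition that balances the output. We balance the input instead, and refine the partition only where the procedure overflows. At depth $\ell$ a subproblem that is refined holds an $O(2^{-\ell})$ fraction of the input. There are $O(4^\ell)$ such subproblems. If the product has $z$ required entries, there are also at most $z/m$ of them. The cost per level therefore rises geometrically and then falls geometrically, so summing over levels loses only a constant factor.

\subsection{Computing a balanced partition}

Assume for now that $A$ and $C$ each have at most $W$ nonzero entries. A \emph{row group} is a set of consecutive nonempty rows of $A$, and its \emph{weight} is its number of entries. At level $0$ all nonempty rows form one group. A group with one row passes unchanged to the next level. Any other group is split at the row containing its median entry in row-major order. The parts are the earlier rows, that row alone, and the later rows, with empty parts discarded. Column groups of $C$ are defined in the same way.

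We keep a copy of $A$ sorted by rows, in which every entry records where its row starts and ends. A group is a range of this array, and its parts can be found with $O(1)$ I/Os. We do the same for the columns of $C$.

To \emph{prune} two lists is to delete each entry whose inner index does not occur in the other list. This does not change the required entries of the product. For lists sorted by inner index it takes one merging scan.

A \emph{cell} of level $\ell$ is a set $I\times J$, where $I$ is a row group and $J$ is a column group of level $\ell$. Its \emph{input} consists of the rows $I$ of $A$ and the columns $J$ of $C$, pruned and sorted by inner index. Its \emph{size} is the number of entries in that input. Its \emph{children} are the at most nine cells of the next level that it contains. No child has larger size than its parent.

\begin{lemma}\label{lem:cells}
The cells of level $\ell$ are disjoint, and there are at most $4^{\ell+1}$ of them. Each one that contains more than one position has size at most $2W/2^\ell$.
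\end{lemma}

\begin{proof}
Splitting a group creates at most two groups with several rows, each of at most half the weight. So level $\ell$ has at most $2^\ell$ groups with several rows, each of weight at most $W/2^\ell$. A split raises the number of groups by at most two. Hence level $\ell$ has at most $1+2(2^\ell-1)<2^{\ell+1}$ row groups. The same holds for columns.

If $|I|,|J|>1$, the size bound follows from the weights. Suppose $|I|=1<|J|$. The entries of the single row have distinct inner indices, so after pruning there are no more of them than there are entries in the columns $J$. That number is at most $W/2^\ell$. The case $|J|=1<|I|$ is symmetric.
\qed
\end{proof}

Starting from the cell of level $0$, we process a cell as follows.
\begin{enumerate}
\item If its size is at most $\gamma M$, load its input. Evaluate its inner products one at a time and emit the required ones.
\item Otherwise run the procedure on its input.
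\item If the procedure reports overflow, \emph{split} the cell: write the inputs of its children to disk, and process the children recursively.
\end{enumerate}
An overflow on a cell with a single position is an error of the procedure, and in that case we abort.

\subsection{I/O complexity analysis}

\begin{lemma}\label{lem:balanced}
Suppose the product has $z$ required entries and the procedure makes no error. Then the recursion emits exactly these entries, each once, using
\[
O\left(\sort(W)+\frac WB\min\left(\sqrt{\frac zm},\ \frac WM\right)\right)\text{ I/Os.}
\]
\end{lemma}

\begin{proof}
The cells at which the recursion stops partition the cell of level $0$, which gives correctness. Preparing the arrays and running steps 1 and 2 on the first cell costs $O(\sort(W))$.

Charge to each split cell the work of forming its children and running steps 1 and 2 on them. Filtering and pruning preserve the order by inner index, so this is a constant number of scans. A split cell has size greater than $\gamma M\ge B$. By Lemma~\ref{lem:cells}, the charge at level $\ell$ is therefore $O(W/(2^\ell B))$.

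A split cell contains more than $m$ required entries. If $z\le m$ there is no such cell. Otherwise put $t=\sqrt{z/m}$. At most $\min(4^{\ell+1},t^2)$ cells of level $\ell$ are split, and
\[
\sum_{\ell\ge0}\frac{\min(4^{\ell+1},t^2)}{2^\ell}
\le\sum_{2^\ell\le t}4\cdot2^\ell+\sum_{2^\ell>t}\frac{t^2}{2^\ell}\le10t.
\]
This gives the first term of the minimum. For the second, a split at level $\ell$ requires $2W/2^\ell>\gamma M$. The sum of $4^{\ell+1}/2^\ell$ over these levels is $O(W/M)$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
Sort and prune the input, and in case (a) attach the tags. This costs $O(\sort(N))$ and can only decrease $N_A$ and $N_C$. Assume $N_A\le N_C$, as the other case is the same with rows and columns exchanged. After pruning, every column of $C$ has at most $N_A$ entries. If $N_A\le\gamma M$, keep $A$ in memory and scan $C$ column by column.

Otherwise, greedily divide the columns of $C$ into batches of fewer than $2N_A$ entries, all but the last having at least $N_A$. There are $b\le2N_C/N_A$ batches. Multiply $A$ by each batch using Lemma~\ref{lem:balanced} with $W=2N_A$. The sorting terms add up to $O(\sort(N))$. Let the batches have $z_1,\dots,z_b$ required entries, with sum $z$. By the Cauchy--Schwarz inequality,
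\[
\sum_{u=1}^b\frac{N_A}{B}\sqrt{\frac{z_u}m}\le\frac{N_A}B\sqrt{\frac{bz}m}\le\frac{\sqrt{2N_AN_Cz}}{B\sqrt m}.
\]
Also $bN_A^2/(MB)\le2N_AN_C/(MB)$. Inserting the capacities from Lemma~\ref{lem:small} gives the three bounds.

The family of all cells, over all batches and levels, does not depend on the random choices. Any two cells are nested or disjoint, so there are fewer than $2U^2$ distinct ones. By a union bound, the procedure errs on some cell with probability at most $2U^2\cdot U^{-4}\le1/U$. This needs no independence between cells, so they may share the tags.
\qed
\end{proof}

\section{Lower bound}\label{sec:lower}

We hide a set $S$ of output positions in the semiring, so that $AC$ has support $S$ and an equality test reveals at most one parity of $S$. Identifying $S$ takes $\Omega(\log M)$ bits per element. We then show that $M/B$ I/Os reveal only $O(M)$ bits, although the algorithm may make any number of tests between them.

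The model is as follows.
\begin{itemize}
\item Memory holds at most $M$ semiring elements, and a block holds at most $B$.
\item In memory the algorithm can create $0$ and $1$, and it can copy, add, multiply and test for equality.
\item All other computation and storage is free. The algorithm knows the positions of the nonzero inputs and may choose their initial layout.
\end{itemize}
A \emph{phase} is a part of the execution with $\lfloor M/B\rfloor$ consecutive I/Os, or possibly fewer for the last phase. An execution with $\phi\ge2$ phases uses $\Omega(\phi M/B)$ I/Os.

\subsection{Hiding the support in a semiring}

Let $A$ have $n$ rows, let $C$ have $n$ columns, and let $K$ be the set of inner indices. The matrices can be made square by padding with zeros. Put $E=[n]^2$. A \emph{pattern} specifies the support $I_k\subseteq[n]$ of column $k$ of $A$ and the support $J_k\subseteq[n]$ of row $k$ of $C$. For $e=(i,j)\in E$ let
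\[
K_e=\{k\in K: i\in I_k,\ j\in J_k\}.
\]
In our patterns every $K_e$ is nonempty.

Introduce commuting variables $x_{ik}$ for $i\in I_k$ and $y_{kj}$ for $j\in J_k$. Let $\NN[x,y]$ be the semiring of polynomials in them with nonnegative integer coefficients. Write $f_d$ for the part of $f$ of degree $d$. Call $f$ \emph{spoiled} if $f_2$ contains a monomial that is not of the form $x_{ik}y_{kj}$, with the same $k$ in both factors. For $\lambda\in\RR^E$ and $S\subseteq E$ define
\[
\hat\lambda=\sum_{(i,j)\in E}\lambda_{ij}\sum_{k\in K_{(i,j)}}x_{ik}y_{kj},
\qquad \lambda(S)=\sum_{e\in S}\lambda_e .
\]
The map $\lambda\mapsto\hat\lambda$ is linear and injective. Write $f\sim_Sg$ if $f_0=g_0$, $f_1=g_1$, and one of the following holds:
\begin{itemize}
\item both $f$ and $g$ are spoiled;
\item neither is spoiled, and $f_2-g_2=\hat\lambda$ for some $\lambda\in\ZZ^E$ with $\lambda(S)$ even.
\end{itemize}

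\begin{lemma}\label{lem:semiring}
The quotient $R_S=\NN[x,y]/{\sim_S}$ is a commutative semiring. Over $R_S$, the matrices with entries $A_{ik}=x_{ik}$ and $C_{kj}=y_{kj}$ have the given pattern, and the support of $AC$ is $S$.
\end{lemma}

\begin{proof}
The relation is an equivalence, because the integer vectors with $\lambda(S)$ even form a group. Let $f\sim_Sg$ and $h\in\NN[x,y]$. Since coefficients are nonnegative, a sum is spoiled exactly when a summand is. This gives $f+h\sim_Sg+h$.

The products $fh$ and $gh$ agree in degrees $0$ and $1$. Their parts of degree $2$ are $h_0f_2+q$ and $h_0g_2+q$, where $q=f_1h_1+f_0h_2$. If $h_0=0$ these are equal. If $h_0>0$, either both are spoiled or neither is. In the latter case $f$ and $g$ are unspoiled, and the difference is $h_0\hat\lambda$ with $\lambda(S)$ even. Thus $fh\sim_Sgh$, and $\sim_S$ is a congruence.

No variable is equivalent to $0$. Entry $e$ of $AC$ is $\hat\lambda$ for the unit vector $\lambda$ at $e$, so it is zero exactly when $e\notin S$.
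\qed
\end{proof}

With every element held by the algorithm we associate the polynomial in $\NN[x,y]$ given by the operations that produced it. Consider an equality test between $f$ and $g$. Its answer is the same for all $S$, unless $f$ and $g$ are unspoiled, agree in degrees $0$ and $1$, and satisfy $f_2-g_2=\hat\lambda$ for some $\lambda\in\ZZ^E$. In that case we call the test a \emph{probe} of $\lambda$. It reveals the parity of $\lambda(S)$. The execution depends on $S$ only through the answers to probes.

\begin{lemma}\label{lem:phase}
For each phase there are subspaces $X_k\subseteq\RR^{I_k}$ and $Y_k\subseteq\RR^{J_k}$, with $\sum_k(\dim X_k+\dim Y_k)\le2M$, such that the following holds. All vectors probed in the phase lie in a real vector space in which
\begin{equation}\label{eq:Lambda}
\Lambda=\{\lambda\in\RR^E:\ \lambda|_{I_k\times J_k}\in X_k\otimes Y_k\text{ for all }k\in K\}
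\end{equation}
is a subspace of codimension at most $2M$.
\end{lemma}

\begin{proof}
Call an element a \emph{source} if it is in memory at the start of the phase or is read during the phase. There are at most $2M$ sources. Let $X_k$ be spanned by the vectors $u$ for which $\sum_iu_ix_{ik}$ is the linear part of a source. Define $Y_k$ in the same way from linear parts $\sum_jv_jy_{kj}$. A source contributes a nonzero vector to at most one of these spaces, which gives the dimension bound.

Let $f$ be in memory during the phase. By induction on the operations, $f_1$ is a nonnegative combination of the linear parts of sources, and $f_2$ is a nonnegative combination of terms $g_2$ and $g_1g'_1$, where $g$ and $g'$ are sources. If $f$ is unspoiled, so is every term that has a positive coefficient. A nonzero product $g_1g'_1$ is unspoiled only if, for a single $k$, one factor involves only variables $x_{ik}$ and the other only variables $y_{kj}$.

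Let $\mathcal W$ be the real span of all products $(\sum_iu_ix_{ik})(\sum_jv_jy_{kj})$ with $k\in K$, $u\in X_k$ and $v\in Y_k$. Let $\mathcal F$ be the real span of the parts $g_2$ of sources. We have shown that every probed $\lambda$ satisfies $\hat\lambda\in\mathcal W+\mathcal F$. Different $k$ involve different monomials, so $\hat\lambda\in\mathcal W$ exactly when $\lambda\in\Lambda$. The lemma follows from $\dim\mathcal F\le2M$.
\qed
\end{proof}

We will use twice that integer vectors which are linearly independent modulo $2$ are linearly independent over $\RR$. Indeed, they have an odd maximal minor.

\begin{proof}[Theorem~\ref{thm:lower}, part (b)]
Take $|K|=\lceil\sqrt M\rceil$, $n=\lfloor N/(2|K|)\rfloor$ and $I_k=J_k=[n]$. Consider any terminating execution for $S=\emptyset$, where $AC=0$. In each phase some $k$ has $\dim X_k+\dim Y_k\le2\sqrt M$, so $\dim\Lambda\le M$. The probes of the phase thus span at most $3M$ dimensions.

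If there are fewer than $n^2/(3M)$ phases, the probes have rank less than $n^2$ modulo $2$. Then some nonempty $S$ makes $\lambda(S)$ even for every probed $\lambda$. The same execution is possible over $R_S$, where it wrongly emits nothing. So there are at least $n^2/(3M)=\Omega(N^2/M^2)$ phases, and this is at least $2$ when $\kappa$ is large.
\qed
\end{proof}

\subsection{The hard instance}

Dense inputs are not hard enough for part (a), since an algorithm can shrink them by adding rows together. We use a sparse pattern in which different rows have little overlap. Put
\[
s=\lceil M^{1/7}\rceil,\qquad N'=\min\big(N,\sqrt{ZM\log M}\big),\qquad n=\lfloor N'/(4s^3)\rfloor.
\]
By the choice of $\kappa$ we may assume that $s$ is larger than any fixed constant. Then $M\le s^7\le2M$, $N'\ge\kappa M$, $n\ge s^4$ and $\log n\le s^{7/8}$.

Let $K=[s^2]\times[s]\times[s]$. Give each row $i$ a function $\pi_i:[s^2]\to[s]$ and each column $j$ a function $\rho_j:[s^2]\to[s]$. For $k=(b,u,v)$ set
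\[
I_k=\{i:\pi_i(b)=u\},\qquad J_k=\{j:\rho_j(b)=v\}.
\]
Each row of $A$ and each column of $C$ has $s^3$ entries, so there are at most $N$ entries in total. All dimensions are at most $N$. For $e=(i,j)$ we have
\[
K_e=\{(b,\pi_i(b),\rho_j(b)):b\in[s^2]\},\qquad |K_e|=s^2 .
\]
Say that a set $H\subseteq K$ \emph{hits} $e$ if $|H\cap K_e|\ge s^2/4$. A \emph{line} is a row or a column of $E$.

\begin{lemma}\label{lem:design}
The functions $\pi_i$ and $\rho_j$ can be chosen so that:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $|K_e\cap K_{e'}|\le2s$ whenever $e\ne e'$.
\item Any $H$ with $|H|\le s^3/64$ hits fewer than $8s$ positions on each line.
\item For any $H$ with $|H|\le s^4/64$, the positions hit by $H$ can be covered by $16s^2$ lines.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all function values independently and uniformly. We show that each property fails with probability $o(1)$ as $s\to\infty$.

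Two of the functions agree in $s$ places on average, and in more than $2s$ places with probability at most $e^{-s/3}$. Distinct positions differ in their row or their column. So (P1) fails with probability at most $n^2e^{-s/3}=o(1)$.

For the other two properties we use the following Chernoff bound. A sum of independent indicators with mean at most $s^2/64$ reaches $s^2/4$ with probability at most $(e/16)^{s^2/4}\le2^{-s^2/2}$.

For (P2), fix a row $i$ and condition on $\pi_i$. Only the $s^3$ indices $k$ with $i\in I_k$ matter, so there are at most $2^{s^3}$ sets $H$ to consider. For each of them, $|H\cap K_{(i,j)}|$ is a sum of independent indicators with mean at most $|H|/s\le s^2/64$. These sums are independent for different $j$. Columns are treated in the same way. The failure probability is at most
\[
2n\cdot2^{s^3}\big(n2^{-s^2/2}\big)^{8s}=o(1).
\]

For (P3), the mean of $|H\cap K_e|$ is $|H|/s^2\le s^2/64$. These sums are independent for positions of which no two share a line. The probability that some $H$ hits $8s^2$ such positions is at most
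\[
2^{s^4}\big(n^22^{-s^2/2}\big)^{8s^2}=o(1).
\]
Otherwise, take a maximal set of hit positions of which no two share a line. The fewer than $16s^2$ lines through them cover all hit positions.
\qed
\end{proof}

Fix such a pattern for the rest of the section.

\subsection{What one phase can reveal}

We show that the space $\Lambda$ has dimension $O(M)$ once a small rectangle of positions is ignored. We have no control over the coefficients that the algorithm uses, so we begin by rescaling them.

\begin{lemma}\label{lem:scale}
Let $X_k\subseteq\RR^n$, $k\in K$, be subspaces with $\sum_k\dim X_k\le d$, and let $\theta>0$. There are a set $I\subseteq[n]$ with $|I|\le d/\theta$ and a diagonal matrix $D$, whose diagonal is zero on $I$ and positive elsewhere, such that the orthogonal projections $P_k$ onto the spaces $DX_k$ satisfy
\[
\sum_kP_k(i,i)\le2\theta\qquad\text{for all }i\in[n].
\]
\end{lemma}

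\begin{proof}
For $V\subseteq[n]$ let $r(V)=\sum_k\dim(X_k|_V)$, where $X_k|_V$ consists of the vectors of $X_k$ restricted to the coordinates in $V$. Choose $V$ to minimize $r(V)+\theta(n-|V|)$, and let $I=[n]\setminus V$. Comparing $V$ with $[n]$ gives $\theta|I|\le d$. Comparing it with its subsets gives
\begin{equation}\label{eq:marginal}
r(V)-r(V\setminus V')\le\theta|V'|\qquad\text{for all }V'\subseteq V.
\end{equation}

Ignore those $k$ with $X_k|_V=0$, for which $P_k$ will be zero. For the others, let $G_k$ be a matrix with rows indexed by $V$ whose columns are a basis of $X_k|_V$. For $t\in[0,\infty)^V$ let $D_t$ be diagonal with entries $\exp(-t_i/2)$, and put
\[
F(t)=\sum_k\ln\det(G_k^TD_t^2G_k).
\]
By the Cauchy--Binet formula, the $k$th determinant equals
\[
\sum_\beta c_{k,\beta}\exp\Big(-\sum_{i\in\beta}t_i\Big),
\]
where $\beta\subseteq V$ ranges over the row bases of $G_k$, and the numbers $c_{k,\beta}>0$ do not depend on $t$.

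Let $\beta_k$ be the row basis chosen greedily in order of increasing $t_i$, and let $V_u=\{i\in V:t_i>u\}$. Then $|\beta_k\cap V_u|=\dim(X_k|_V)-\dim(X_k|_{V\setminus V_u})$. By~\eqref{eq:marginal},
\[
\sum_k\sum_{i\in\beta_k}t_i=\int_0^\infty\big(r(V)-r(V\setminus V_u)\big)\,du
\le\theta\int_0^\infty|V_u|\,du=\theta\sum_it_i .
\]
Keeping only the term $\beta_k$ in each determinant gives $F(t)\ge-\theta\sum_it_i-c$, with $c$ independent of $t$. Hence $F(t)+2\theta\sum_it_i$ tends to infinity with $\sum_it_i$, and it attains a minimum on $[0,\infty)^V$.

Let $t$ be a minimizer, and let $D$ be $D_t$ extended by zeros. Every coordinate of $t$ can be increased, so $\partial F/\partial t_i+2\theta\ge0$ for all $i\in V$. Differentiating the determinants gives
\[
-\frac{\partial F}{\partial t_i}
=\sum_k\big(D_tG_k(G_k^TD_t^2G_k)^{-1}G_k^TD_t\big)(i,i)=\sum_kP_k(i,i).
\]
This proves the claim for $i\in V$. For $i\in I$ the sum is zero.
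\qed
\end{proof}

For $E'\subseteq E$ write $\rk(E')=\dim(\Lambda|_{E'})$. This function is monotone and subadditive, and $\rk(E')\le|E'|$.

\begin{lemma}\label{lem:rectangle}
Let $\sum_k(\dim X_k+\dim Y_k)\le2s^7$, and let $\Lambda$ be given by~\eqref{eq:Lambda}. There are sets $I,J\subseteq[n]$, each of size at most $512s^4$, such that
\[
\rk\big(E\setminus(I\times J)\big)=O(s^7).
\]
\end{lemma}

\begin{proof}
We find $I$ such that $\rk(([n]\setminus I)\times[n])=O(s^7)$. The symmetric argument gives $J$, and subadditivity then proves the lemma.

Regard $X_k$ and $Y_k$ as subspaces of $\RR^n$ by extending their vectors with zeros. Apply Lemma~\ref{lem:scale} with $d=2s^7$ and $\theta=s^3/256$. This gives $I$ with $|I|\le512s^4$, a matrix $D$ and projections $P_k$. Let $P'_k$ be the orthogonal projection onto $Y_k$. Viewing the elements of $\Lambda$ as $n\times n$ matrices, we must show that $\dim(D\Lambda)=O(s^7)$.

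\emph{Exceptional positions.} Define
\[
H=\{k:\dim Y_k>128s^3\},\qquad H_i=\{k:P_k(i,i)>1/2\}.
\]
Then
\[
|H|\le\frac{s^4}{64},\qquad |H_i|\le4\theta=\frac{s^3}{64},\qquad \sum_i|H_i|\le2\sum_k\tr P_k\le4s^7.
\]
Let $E_1$ be the set of positions hit by $H$. Let $E_2$ be the set of positions $(i,j)$ hit by $H_i$.

Every line has rank at most $2s^5$. To see this, take $t$ positions in one column whose coordinate functionals are linearly independent on $\Lambda$. By~\eqref{eq:Lambda}, at most $\dim X_k$ of them lie in $I_k\times J_k$. Each lies in $s^2$ of these rectangles, so $ts^2\le2s^7$. For a row, use $Y_k$. Property (P3) now gives $\rk(E_1)\le32s^7$.

If row $i$ meets $E_2$, then $|H_i|\ge s^2/4$. There are at most $16s^5$ such rows, so (P2) gives $|E_2|\le128s^6$.

Let $\Lambda_0$ consist of the elements of $D\Lambda$ that vanish on $E_1\cup E_2$. Its codimension in $D\Lambda$ is at most $\rk(E_1\cup E_2)=O(s^7)$. It remains to bound $\dim\Lambda_0$.

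\emph{The remaining positions.} Let $\Psi$ be the $E\times E$ matrix obtained from $\sum_{k\notin H}P_k\otimes P'_k$ by setting its diagonal to zero. Entry $(e,e')$ of $P_k\otimes P'_k$ vanishes unless $k\in K_e\cap K_{e'}$. By (P1), each entry of $\Psi$ is a sum of at most $2s$ nonzero terms. The squared Frobenius norm of an orthogonal projection is its rank, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:frob}
\|\Psi\|_F^2\le2s\sum_{k\notin H}\dim X_k\dim Y_k\le2s\cdot2s^7\cdot128s^3=512s^{11}.
\end{equation}

Let $\lambda\in\Lambda_0$. Its restriction to $I_k\times J_k$ belongs to $DX_k\otimes Y_k$. So $(P_k\otimes P'_k)\lambda$ equals $\lambda$ on that rectangle and is zero elsewhere. For $e=(i,j)$ this means
\[
(\Psi\lambda)_e=\lambda_e\sum_{k\in K_e\setminus H}\big(1-P_k(i,i)P'_k(j,j)\big).
\]
Diagonal entries of orthogonal projections lie in $[0,1]$. Thus every summand is nonnegative, and those with $k\notin H_i$ are at least $1/2$. If $\lambda_e\ne0$, then neither $H$ nor $H_i$ hits $e$, so at least $s^2/2$ elements of $K_e$ lie outside $H\cup H_i$. It follows that $\|\Psi\lambda\|_2\ge(s^2/4)\|\lambda\|_2$.

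Summing squares over an orthonormal basis of $\Lambda_0$ gives $\|\Psi\|_F^2\ge(s^4/16)\dim\Lambda_0$. By~\eqref{eq:frob}, $\dim\Lambda_0\le2^{13}s^7$.
\qed
\end{proof}

\subsection{Encoding the support}

\begin{proof}[Theorem~\ref{thm:lower}, part (a)]
Let $p=1/(s\log s)$ and $z=\lfloor pn^2\rfloor$. Choose $S$ uniformly among the subsets of $E$ of size $z$, and run the algorithm on the matrices of Lemma~\ref{lem:semiring}. This is an admissible input, since
\[
z\le\frac{N'^2}{16s^7\log s}\le\frac{ZM\log M}{16s^7\log s}\le Z.
\]
Also $z\ge pn^2/2$, so
\begin{equation}\label{eq:entropy}
\log\binom{n^2}{z}\ge z\log\frac1p\ge\frac{n^2}{2s}.
\end{equation}

Put $w=512s^4$ and $t=\lceil6pw^2\rceil=\Theta(s^7/\log s)$. Call $S$ \emph{spread} if $|S\cap(I\times J)|<t$ whenever $|I|,|J|\le w$. Any $t$ given positions all belong to $S$ with probability at most $p^t$. So $S$ fails to be spread with probability at most
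\[
(n+1)^{2w}\binom{w^2}{t}p^t\le(n+1)^{2w}2^{-t}\le\frac16,
\]
where the last step uses $w\log(n+1)=O(s^5)$.

By averaging, we can fix the random bits of the algorithm so that at least half of all sets $S$ are spread and lead to a correct execution with at most $T$ I/Os. Let $\phi$ be the largest number of phases in these executions. We encode each such $S$ by one record per phase.

For a given phase, take $I$ and $J$ from Lemmas~\ref{lem:phase} and~\ref{lem:rectangle}, and put $E'=E\setminus(I\times J)$. Call a probe of $\lambda$ \emph{fresh} if $\lambda|_{E'}$ is not, modulo $2$, in the span of the restrictions to $E'$ of the vectors probed earlier in the phase. The restrictions of the fresh probes are independent modulo $2$, and hence over $\RR$. So there are at most $\rk(E')+2M=O(s^7)$ fresh probes. The record contains:
\begin{enumerate}
\item the sets $I$ and $J$, in $O(w\log n)=O(s^5)$ bits;
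\item the fewer than $t$ elements of $S\cap(I\times J)$, given by their ranks in $I$ and $J$, in $O(t\log w)=O(s^7)$ bits;
\item the answers to the fresh probes, in order, in $O(s^7)$ bits.
\end{enumerate}
Pad each item to a fixed length, and pad the encoding to $\phi$ records.

A decoder can replay the execution from these records. It tracks the polynomial of every element, so it can recognize probes and answer all other tests itself. At the start of a phase it reads $I$, $J$ and $S\cap(I\times J)$. For each probe it then knows $\lambda(S\cap(I\times J))$, so knowing the answer is the same as knowing the parity of $\lambda(S\cap E')$. If the probe is fresh, the decoder reads the next stored answer. If not, that parity is a known sum of the corresponding parities for earlier probes of the phase. The positions emitted during the replay form $S$.

The encoding is therefore injective. By~\eqref{eq:entropy} we have $\phi\cdot O(s^7)\ge n^2/(2s)-1$, that is,
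\[
\phi=\Omega(n^2/s^8)=\Omega(N'^2/M^2).
\]
Since $N'\ge\kappa M$, this is at least $2$ when $\kappa$ is large. Hence
\[
T=\Omega\left(\frac{N'^2}{MB}\right)=\Omega\left(\min\left(\frac{Z\log M}B,\ \frac{N^2}{MB}\right)\right),
\]
as claimed.
\qed
\end{proof}

The dependence of the semiring on $S$ is only a convenience. One can use the single semiring $\prod_{S'}R_{S'}$ and place the input in component $S$, with zeros in the other components. Every equality test then has the same answer as before.

\end{document}
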